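\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\one}{\mathbf 1}

\title{Excerpts Are Optimal Summaries:\\ The Exact Memory Cost of Sample-Efficient LLM Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret guarantees for large language model (LLM) agents let the model read the whole interaction history, whereas deployed agents replace that history by summaries. We determine what this replacement costs. Consider a prior of entropy $H$ over $\gamma$-discounted Markov decision processes with $A$ actions and independent $b$-bit states. The agent knows the prior and may reason without limit, but carries only $m$ bits from one step to the next. When $H$ and $b$ are at least a constant multiple of $\log T$, the minimax Bayesian regret over $T$ steps is of order
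\[
\frac{T}{1-\gamma}\cdot\min\Bigl\{1,\sqrt{\frac{AH}{\min\{T,\,m/b\}}}\Bigr\}.
\]
This is the regret of storing about $m/b$ transitions verbatim. In particular, optimal $\sqrt T$ regret requires a memory buffer as large as a constant fraction of the history, even when the environment can be named in $O(\log T)$ bits. For generic priors we also find the exact constant. If $\iota$ is the largest information gain of one transition, then below $bH/\iota$ bits no agent does better than acting blindly, and above $bH/\iota$ bits it suffices to copy the most informative transitions into the prompt. Earlier memory lower bounds for such problems grow as $1/\epsilon$ in the reward gap $\epsilon$, and ours has the optimal order $1/\epsilon^2$. The proof attaches to an arbitrary summary a short list of raw transitions that accounts for everything the summary knows.
\end{abstract}

\section{Introduction}

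A frozen LLM retains nothing between calls. Whatever an LLM agent learns about its environment has to be written into a memory buffer and read back later. The framework ``reason for future, act for now'' (\texttt{RAFA}) of \citet{rafa} gives this process a Bayesian interpretation. The buffer is the information state, the LLM turns it into posterior predictions, and a planner turns the predictions into actions. The resulting regret bounds scale as $\sqrt{HT}$, where $H$ measures the entropy of the environment and $T$ is the number of interactions.

These bounds concern a buffer that contains every past transition. The agent in the ALFWorld experiments of the same paper cannot afford such a buffer, and it substitutes a generated summary for its earlier episodes. Most deployed agents do something similar. There is a natural reason to hope that the substitution is harmless. The history carries at most $H$ bits of information about the environment, however long it becomes. In tabular and linear models, sufficient statistics of size logarithmic in $T$ do exist. One might expect a capable enough LLM to write a comparably short summary for any prior.

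We show that this hope fails as badly as it can. For typical priors without special structure, the best possible summary is asymptotically no shorter than a verbatim list of the transitions needed to identify the environment. The obstacle is informational, so it applies to every model and every amount of reasoning.

Our contributions are as follows.
\textbf{(a)} We determine the minimax regret for every buffer size, up to universal constants (Theorem \ref{thm:rate}). Optimal $\sqrt T$ regret requires a buffer that grows linearly in $T$.
\textbf{(b)} For generic priors we prove a sharp threshold for the buffer size, including the leading constant (Theorems \ref{thm:blank} and \ref{thm:sharp}). An optimal memory rule keeps the transitions with the largest information gain and discards the rest.
\textbf{(c)} We show that unlimited external storage does not shorten the prompt that a posterior-aligned LLM needs. Every retrieval scheme that uses the LLM as a black box obeys the same threshold, unless it makes exponentially many calls (Theorem \ref{thm:retrieval}).

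\subsection{Literature}

\paragraph{Memory of LLM Agents.}
Reflexion \citep{reflexion} stores verbal feedback on earlier trials. MemGPT \citep{memgpt} and Memex \citep{memex} combine a short context with external storage. \citet{arumugam} and \citet{racer} maintain a textual or structured belief in place of the history, and \citet{shen} measure the decision loss caused by a given memory writer. Our bounds concern the best possible writer. \citet{schneider} and \citet{mohri} study adversarial sequences when the learner sees only a window of recent rounds. Our environments are stochastic and stationary, and our agent chooses what to remember and how to encode it.

\paragraph{Memory Lower Bounds for Learning.}
\citet{raz16} showed that learning parities requires quadratic memory or exponentially many samples. Later work extends this to broad families of classes, including random ones \citep{raz17,mm18,grt,boy}. For $2^H$ hypotheses and $b$-bit examples, the resulting memory bound is $\Omega(bH)$.

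The closest result to ours is due to \citet{gklr}. For labels that are correct with probability $1/2+\epsilon$, they prove the bound $\Omega(bH/\epsilon)$. Storing enough samples takes $O(bH/\epsilon^2)$ bits, and they conjecture that this is optimal for parities. The gap matters for regret, because the critical reward gap is $\epsilon\approx\sqrt{H/T}$. At that gap, a $1/\epsilon$ bound leaves open whether the space of $\sqrt{HT}$ transitions is enough. We close the gap for almost all classes, and we identify the constant when the number of samples is subexponential. To our knowledge the constant is new even without noise. We do not settle the conjecture for parities. Table \ref{tab:compare} gives a comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{l|cc}
\toprule
 & Memory for gap $\epsilon$ & At $\epsilon=\sqrt{H/T}$\\
\midrule
\citet{grt}; \citet{boy} & $\Omega(bH)$ & $\Omega(bH)$\\
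\citet{gklr} & $\Omega(bH/\epsilon)$ & $\Omega(b\sqrt{HT})$\\
This paper & $\Theta(bH/\epsilon^2)$ & $\Theta(bT)$\\
\bottomrule
\end{tabular}
\caption{Memory needed to learn a random class with two actions.}
\label{tab:compare}
\end{table}

\citet{bbs} prove memory bounds comparable to the size of the data when the stream has nearly minimal length. Their bounds weaken as the stream grows, whereas ours persist for exponentially long streams. Trade-offs between memory and regret for experts \citep{swxz,peng} concern a different model, in which each round supplies a separate loss for every expert.

\paragraph{Techniques.}
Our partition lemma is a form of the density-restoring partition of \citet{gpw} and the spread approximation of \citet{kz}. Replacing bounded advice by a few fixed coordinates is the idea of presampling \citep{unruh,cdgs}. Truncating large likelihood ratios follows \citet{raz17}, and we use Maurey's sampling argument \citep{pisier}. The new step is to repeat the partition after every transition while maintaining a one-sided likelihood bound, so that neither the number of fixed transitions nor the error builds up over a long stream.

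\subsection{Notations}
Logarithms and entropies are in base two. We write $[K]=\{1,\dots,K\}$ and $(u)_+=\max\{u,0\}$. The symbol $\asymp$ means equality up to universal positive constants.

\section{Bridging LLM Memory and Streaming}

\paragraph{Interaction Protocol.}
We use the infinite-horizon Bayesian protocol of \citet{rafa}, with random rewards. An environment $\theta^\star$ is drawn from a prior. At step $t=0,\dots,T-1$, the agent sees a state $s_t$ and takes an action $a_t\in[A]$. It observes an outcome $y_t$ in a finite set $\mathcal Y$ and receives the reward $r_t=r(y_t)\in[0,1]$. We call $z_t=(s_t,a_t,y_t)$ a transition.

Throughout, the states are independent and uniform on $\mathcal S=\{0,1\}^b$. Thus all policies visit the same states and planning is trivial. Our lower bounds apply to every class of Markov decision processes (MDPs) that contains these.

\paragraph{Memory Buffer.}
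We restrict only what survives from one step to the next.

\begin{definition}[$m$-Bit Agent]
An $m$-bit agent has a buffer $v_t\in\{0,1\}^m$, with $v_0$ fixed, and a random seed $\omega$ that is independent of the environment. Its policy $\pi_t:\mathcal S\to[A]$ is an arbitrary function of $(t,v_t,\omega)$, and it plays $a_t=\pi_t(s_t)$. Its next buffer $v_{t+1}$ is an arbitrary function of $(t,v_t,z_t,\omega)$. Both functions may depend on the prior.
\end{definition}

The weights of the LLM, its scratch space within a step, the clock and the seed are all free. The buffer may hold text, embeddings, a recurrent state or a parameter update, provided that they fit in $m$ bits.

\paragraph{Sample Efficiency.}
Let $V^\pi_\theta$ be the $\gamma$-discounted value of $\pi$ in $\theta$, and let $V^\star_\theta$ be the optimal value. Let $r^\star_\theta$ be the optimal mean reward at a uniform state. Since $s_t$ is independent of $(\theta^\star,\pi_t)$, the Bayesian regret satisfies
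\begin{equation}\label{eq:regret}
\Reg(T)=\E\sum_{t=0}^{T-1}\bigl(V^\star_{\theta^\star}(s_t)-V^{\pi_t}_{\theta^\star}(s_t)\bigr)
=\frac1{1-\gamma}\sum_{t=0}^{T-1}\E\bigl[r^\star_{\theta^\star}-r_t\bigr].
\end{equation}

\paragraph{Generic Priors.}
A \emph{local model} describes the decision at one state. It consists of a distribution $\nu$ on a finite set of hidden labels and an outcome law $W(y\mid c,a)$ for each label $c$ and action $a$.

\begin{definition}[Generic Prior]
Let $H$ be an integer and $K=2^H$. A \emph{table} consists of rows $x_1,\dots,x_K$, each of which assigns a label to every state. All entries $x_\theta(s)$ are drawn independently from $\nu$. Given the table, the prior is uniform on $[K]$, and environment $\theta$ draws $y_t$ from $W(\cdot\mid x_\theta(s_t),a_t)$.
\end{definition}

The table plays the role of pretrained knowledge. An $m$-bit agent knows it completely and has only to learn which row is the true one.

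The \emph{blank environment} draws $y_t$ from $\overline W(\cdot\mid a_t)$, where $\overline W(y\mid a)=\E_{c\sim\nu}W(y\mid c,a)$. It offers nothing to learn. The best mean rewards without and with the label are
\[
r_{\rm blind}=\max_a\sum_y\overline W(y\mid a)r(y),\qquad
r_{\rm opt}=\E_{c\sim\nu}\max_a\sum_yW(y\mid c,a)r(y).
\]

\paragraph{Information Gain.}
We consider only pairs $(a,y)$ with $\overline W(y\mid a)>0$. Observing such a pair multiplies the distribution of the label by $\lambda_{a,y}(c)=W(y\mid c,a)/\overline W(y\mid a)$. Let $\lambda_{\max}$ be the largest of these ratios, and define
\[
\iota=\max_{a,y}\E_\nu\bigl[\lambda_{a,y}\log\lambda_{a,y}\bigr],\qquad
D_\beta=\max_{a,y}\frac1\beta\log\E_\nu\bigl[\lambda_{a,y}^{1+\beta}\bigr]\quad(0<\beta\le1).
\]
Thus $\iota$ is the largest information gain of one realized transition, and $D_\beta$ is its R\'enyi version. We have $D_\beta\le\log\lambda_{\max}$, and $D_\beta\to\iota$ as $\beta\to0$. The maximum over outcomes appears because an agent can choose which transitions to keep.

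Our running example is the \emph{$\epsilon$-model}, where $A\ge2$ and $0<\epsilon\le1$. The label is uniform on $[A]$, and the outcome is a reward in $\{0,1\}$ with mean $\frac12+\frac\epsilon2(\one\{a=c\}-\frac1A)$. In this model $\lambda_{\max}\le2$ and
\begin{equation}\label{eq:example}
r_{\rm blind}=\frac12,\qquad r^\star_\theta\ge\frac12+\frac\epsilon4,\qquad
D_1=\log\Bigl(1+\frac{\epsilon^2(A-1)}{A^2}\Bigr)\le\frac{3\epsilon^2}{2A}.
\end{equation}

\section{Algorithm}

The agent that attains our bounds writes no summaries. It copies $n$ transitions into its buffer and then freezes it. It uses a \emph{posterior-aligned} LLM in the sense of \citet{rafa}. Given a list $\mathcal D$ of transitions and a pair $(s,a)$, such an LLM predicts the outcome under the prior reweighted by the likelihood of $\mathcal D$.

\begin{algorithm}[h]
\caption{Copy, then freeze.}\label{alg}
\begin{algorithmic}[1]
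\STATE \textbf{input}: A buffer length $n$ and a collection rule.
\STATE \textbf{initialization}: Set $\mathcal D\leftarrow\emptyset$.
\FOR{$t=0,\dots,T-1$}
\STATE Prompt the LLM with $\mathcal D$ for the mean reward $\hat r(a)$ of each action at $s_t$, and let $\hat a$ be a maximizer.
\STATE If $|\mathcal D|<n$, act and update $\mathcal D$ by the collection rule. Otherwise play $\hat a$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Rule I (Keep Everything).}
Play each $a\ne\hat a$ with probability $1/(A+\rho(\hat r(\hat a)-\hat r(a)))$, where $\rho=4\sqrt{An/H}$, and play $\hat a$ otherwise. Store the transition. This is the exploration rule of \citet{fr}.

\medskip
\noindent\textbf{Rule II (Keep the Surprises).}
Let $(a^\circ,y^\circ)$ attain the maximum in the definition of $\iota$. Play $a^\circ$, and store the transition only if the outcome is $y^\circ$. Only its state has to be written down.

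\section{Theoretical Analysis}

Section \ref{sec:blank} gives the main lower bound. Sections \ref{sec:sharp} and \ref{sec:rate} derive the sharp threshold and the minimax regret. Section \ref{sec:retrieval} treats retrieval. To simplify the logarithmic terms, we assume throughout that
\begin{equation}\label{eq:size}
T\ge\max\{64,\ H,\ b,\ A|\mathcal Y|,\ \lambda_{\max}\}\qquad\text{and}\qquad b>20\log T.
\end{equation}

\subsection{A Small Buffer Learns Nothing}\label{sec:blank}

\begin{theorem}[Indistinguishability]\label{thm:blank}
Suppose that, for some $\beta\in(0,1]$,
\begin{equation}\label{eq:main}
m\cdot D_\beta\le\bigl(b-20\log T\bigr)\bigl(H-20\beta^{-1}\log T\bigr).
\end{equation}
With probability at least $1-2^{-T}$ over the table, every $m$-bit agent has the following properties.
\begin{enumerate}
\item[(i)] For each $t\le T$, the law of $v_t$ under the prior is within total variation distance $10/T$ of its law in the blank environment.
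\item[(ii)] For each $t<T$, we have $\E[r_t]\le r_{\rm blind}+10/T$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:blank}.
\end{proof}

The agent is chosen after the table, and $T$ may be exponential in $\min\{H,b\}$. The agent may therefore see enough data to identify the environment many times over, yet it cannot even detect that there is something to learn.

The proof runs the agent together with a list of about $m/b$ raw transitions. The list is chosen so that every transition dropped from it is hard to guess from the buffer and the rest of the list. Such transitions average out of the likelihood for almost all rows. Hence the likelihood of the list bounds what the buffer knows, and the list is too short to single out a row.

\subsection{The Exact Threshold}\label{sec:sharp}

\begin{theorem}[Sharp Threshold]\label{thm:sharp}
Fix $\eta\in(0,1)$ and a local model with $r_{\rm opt}>r_{\rm blind}$. Let $T\to\infty$ with $H=o(T)$ and $\log T=o(\min\{H,b\})$. Then, in probability over the table,
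\[
\inf_{m\text{\rm-bit agents}}\frac{(1-\gamma)\,\Reg(T)}{T}\ \longrightarrow\
\begin{cases}
r_{\rm opt}-r_{\rm blind}&\text{if }m\le(1-\eta)\,bH/\iota,\\
0&\text{if }m\ge(1+\eta)\,bH/\iota.
\end{cases}
\]
The second limit is attained by Algorithm \ref{alg} with Rule II.
\end{theorem}
\begin{proof}
See Appendix \ref{pf:sharp}.
\end{proof}

Thus no summary saves even one percent of the space used by a well-chosen excerpt. The result also gives some support to the practice in \texttt{RAFA} of updating the context after surprising feedback. For generic priors, selection by information gain is an asymptotically optimal way to compress.

\subsection{Regret for Every Buffer Size}\label{sec:rate}

Let $\Reg^\star(T,m)$ be the supremum, over priors, of the least regret of an $m$-bit agent. The priors range over all distributions of entropy at most $H$ on environments with $A$ actions, independent uniform $b$-bit states, and outcomes equal to rewards in $\{0,1\}$.

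\begin{theorem}[Minimax Regret]\label{thm:rate}
Let $T$ exceed a universal constant, and let $2\le A\le T/2$ and $40\log T\le H,b\le T$. For every $m\ge1$,
\[
\Reg^\star(T,m)\asymp\frac{T}{1-\gamma}\cdot\min\Bigl\{1,\sqrt{\frac{AH}{\min\{T,\,m/b\}}}\Bigr\}.
\]
The upper bound is attained by Algorithm \ref{alg} with Rule I.
\end{theorem}
\begin{proof}
See Appendix \ref{pf:rate}.
\end{proof}

When $AH=o(T)$, regret $O(\sqrt{AHT}/(1-\gamma))$ therefore requires $m=\Omega(bT)$. This already holds with two actions and $H,b=\Theta(\log T)$. In that case the knowledge to be acquired fits in $O(\log T)$ bits, but acquiring it at the optimal rate takes $\Omega(T\log T)$ bits. A buffer of $T^\alpha$ bits, with $0<\alpha<1$, gives regret $T^{1-\alpha/2}/(1-\gamma)$ up to logarithmic factors.

The condition $H,b=\Omega(\log T)$ cannot be dropped. With far fewer than $T$ states, the agent can keep counts for each state. With far fewer than $T$ hypotheses, it can keep a log-likelihood for each hypothesis.

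\subsection{Retrieval from Unlimited Storage}\label{sec:retrieval}

An agent could instead store everything externally and show the LLM a few transitions at a time. A \emph{$(q,n)$-scaffold} is a program with unlimited storage and computation that accesses the table only through at most $q$ calls to a posterior-aligned LLM. Each call supplies a pair $(s,a)$ and a list of at most $n\le T$ transitions, which may be real, repeated or invented. It returns a draw from the posterior prediction, or an error symbol if the list has likelihood zero. The calls may be adaptive.

\begin{theorem}[Prompt Length]\label{thm:retrieval}
Suppose that $n D_\beta\le H-5\beta^{-1}\log(qT)$ for some $\beta\in(0,1]$. Then every $(q,n)$-scaffold satisfies $\E[r_t]\le r_{\rm blind}+3/T$ for all $t<T$, where the expectation includes the table.
\end{theorem}
\begin{proof}
See Appendix \ref{pf:retrieval}.
\end{proof}

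For a fixed local model and $\log(qT)=o(H)$, the prompt must thus hold $(1-o(1))H/\iota$ transitions, as it does under Rule II. Now let $H\ge10\log(qT)$ and take the $\epsilon$-model with $\epsilon^2=\min\{1,AH/(3n)\}$. By \eqref{eq:regret} and \eqref{eq:example}, every scaffold has regret $\Omega(T\min\{1,\sqrt{AH/n}\}/(1-\gamma))$ on some table. This matches the rate of Rule I.

\section{Conclusions}

The growing memory buffer in the theory of LLM agents is necessary for guarantees that hold for all priors of a given entropy. A buffer with room for $n$ transitions gives regret of order $T/\sqrt n$, however it is encoded, and for generic priors verbatim storage is optimal down to the leading constant. A guarantee for an agent that summarizes must therefore rely on some further structure of the prior.

Our hard priors are random tables, and we do not give an explicit one. Our upper bounds assume independent states. Theorem \ref{thm:retrieval} concerns posterior-aligned models, and its extension to arbitrary models with unlimited external storage remains open.

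\appendix

\section{Main Proofs}\label{app:main}

An \emph{excerpt} is a set of at most $T$ transitions with distinct states. By \eqref{eq:size}, there are at most $(2^bT+1)^T\le2^{2T^2}$ lists of at most $T$ transitions, and hence at most that many excerpts. For an excerpt $J$ and a row $x$, define
\[
L_J(x)=\prod_{(s,a,y)\in J}\lambda_{a,y}(x(s)).
\]
We write $\E_x$ and $\P_x$ for a fresh random row. Its entries are independent, so
\begin{equation}\label{eq:moments}
\E_xL_J=1,\qquad \E_xL_J^{1+\beta}\le2^{\beta D_\beta|J|}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:blank}}\label{pf:blank}

We prove part (i) for agents with $m+1$ bits. Part (ii) then follows. Indeed, let the extra bit of $v_{t+1}$ be a Bernoulli variable of mean $r_t$, generated from the seed. In the blank environment its expectation is at most $r_{\rm blind}$.

Set
\[
\delta=T^{-2},\qquad\tau=T^{-10},\qquad R=K/T^{12},\qquad N=\frac{m}{b-11\log T}+1.
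\]
Condition \eqref{eq:main} implies $H\ge20\log T$, so $R\ge1$. Define the truncated likelihood ratio
\[
g_J=L_J\cdot\one\{L_J\le R\}.
\]

\begin{definition}[Spread Distribution]
A distribution $\mu$ on excerpts is \emph{spread over} an excerpt $I$ if every excerpt in its support contains $I$, and $\mu(\{J:J\supseteq Z\})\le\tau^{|Z|}$ for every set $Z$ of transitions disjoint from $I$.
\end{definition}

We need two lemmas. The first lists the properties of the table that we use. It does not refer to any agent.

\begin{lemma}[Good Tables]\label{lem:table}
Under \eqref{eq:size} and \eqref{eq:main}, the following hold simultaneously with probability at least $1-2^{-T}$.
\begin{enumerate}
\item[(a)] For every excerpt $J$, we have $\frac1K\sum_\theta g_J(x_\theta)\le1+1/T$.
\item[(b)] For every excerpt $J$ with $|J|\le N+1$, at most $T^7$ rows satisfy $L_J(x_\theta)>R$.
\item[(c)] For every excerpt $I$ and every $\mu$ spread over $I$,
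\[
\frac1K\sum_\theta\Bigl(\E_{J\sim\mu}\,g_J(x_\theta)-(1+\delta)L_I(x_\theta)\Bigr)_+\le2\delta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{pf:table}.
\end{proof}

\begin{lemma}[Partition]\label{lem:partition}
Let $w$ be a nonnegative measure on excerpts with $w(\{J:J\supseteq I\})\le(T2^{-b})^{|I|}$ for every excerpt $I$. Then the excerpts can be partitioned into a remainder of measure at most $\delta2^{-m-1}$ and cells of positive measure with the following property. Each cell has a \emph{core} $I$ with $|I|\le N$, different cells have different cores, and $w$ conditioned on the cell is spread over its core.
\end{lemma}
\begin{proof}
See Appendix \ref{pf:partition}.
\end{proof}

Fix a table that satisfies Lemma \ref{lem:table} and an agent with $m+1$ bits. By convexity of total variation, we may also fix the seed.

\paragraph{The Augmented Process.}
We attach an excerpt $J_t$ to the buffer $v_t$, starting from $J_0=\emptyset$. The augmented process may be stopped, and its laws below are the subprobability laws on the event that it has not been stopped. Suppose that it is defined up to time $t$. If $s_t$ already occurs in $J_t$, stop. Otherwise put $J'_t=J_t\cup\{z_t\}$.

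Let $Q'_t$ be the law of $(v_{t+1},J'_t)$ \emph{in the blank environment}. The event $J'_t\supseteq I$ requires $|I|$ specified distinct states to occur among $T$ uniform states. Its probability is therefore at most $(T2^{-b})^{|I|}$. Hence Lemma \ref{lem:partition} applies to $Q'_t(v,\cdot)$ for each buffer value $v$, and we fix one such partition for each $v$. If $J'_t$ lies in the remainder for $v_{t+1}$, stop. Otherwise let $J_{t+1}$ be the core of its cell.

These deterministic rules define the augmented process in every environment. They ensure that $|J_t|\le N$ and $|J'_t|\le N+1$. Let $Q_t$ be the law of $(v_t,J_t)$ in the blank environment, and let $P^\theta_t$ be its law in environment $\theta$. In each environment the process is Markov.

\paragraph{The Invariant.}
We construct nonnegative measures $p^\theta_t\le P^\theta_t$ such that
\begin{equation}\label{eq:invariant}
p^\theta_t(v,J)\le(1+\delta)^t\,Q_t(v,J)\,g_J(x_\theta),
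\qquad
\frac1K\sum_\theta\sum_{v,J}p^\theta_t(v,J)\ge1-7\delta t.
\end{equation}
For $t=0$, take $p^\theta_0=P^\theta_0$, which is valid because $g_\emptyset=1$. Suppose that \eqref{eq:invariant} holds at some $t<T$, and write $\kappa=(1+\delta)^t\le e^{1/T}\le1.1$. We push $p^\theta_t$ through one step of the process and delete some of its mass. Both operations preserve domination by the true law. All losses below are averaged over $\theta$.

\emph{Step 1: Append the transition.}
Stopping at a repeated state loses at most $T2^{-b}\le\delta$. Given the buffer, the probability of a transition $(s,a,y)$ in environment $\theta$ is its blank probability multiplied by $\lambda_{a,y}(x_\theta(s))\le T$. Appending the transition multiplies $L_J(x_\theta)$ by the same factor. Summing over the ways to reach a pair $(v,J)$, we find that its mass is at most
\[
\kappa\,Q'_t(v,J)\,L_J(x_\theta)\,\one\{L_J(x_\theta)\le TR\}.
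\]

\emph{Step 2: Truncate.}
Delete the mass on which $L_J(x_\theta)>R$. By Lemma \ref{lem:table}(b), the loss is at most $\kappa\cdot TR\cdot T^7/K=\kappa T^{-4}\le\delta$. The remaining mass at $(v,J)$ is at most $\kappa\,Q'_t(v,J)\,g_J(x_\theta)$.

\emph{Step 3: Discard the remainders.}
There are $2^{m+1}$ buffer values, so the remainders have total $Q'_t$-measure at most $\delta$. By Lemma \ref{lem:table}(a), the loss is at most $\kappa(1+1/T)\delta\le2\delta$.

\emph{Step 4: Replace each excerpt by its core.}
Consider a cell for the buffer value $v$, with core $I$. Its blank measure is $Q_{t+1}(v,I)$. Let $\mu$ be the blank law conditioned on the cell, and put $F=\E_{J\sim\mu}\,g_J$, so that $F\le R$. The mass arriving at $(v,I)$ is at most $\kappa\,Q_{t+1}(v,I)F(x_\theta)$. Define $p^\theta_{t+1}(v,I)$ as the minimum of the arriving mass and
\[
\kappa(1+\delta)\,Q_{t+1}(v,I)\,g_I(x_\theta).
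\]
To bound the loss, note that
\[
\bigl(F-(1+\delta)g_I\bigr)_+\le\bigl(F-(1+\delta)L_I\bigr)_++R\cdot\one\{L_I>R\}.
\]
By Lemma \ref{lem:table}(b) and (c), the right-hand side has average at most $2\delta+T^{-5}$ over the rows. Summing over all cells, the loss is at most $\kappa(2\delta+T^{-5})\le3\delta$.

The four losses add up to at most $7\delta$, which proves \eqref{eq:invariant} at time $t+1$.

\paragraph{Conclusion.}
Let $E$ be any set of buffer values and let $t\le T$. By \eqref{eq:invariant} and Lemma \ref{lem:table}(a),
\[
\P(v_t\in E)\le7\delta T+e^{1/T}\Bigl(1+\frac1T\Bigr)\sum_{v\in E}\sum_JQ_t(v,J)
\le\P_{\rm blank}(v_t\in E)+\frac{10}T.
\]
This proves part (i), and hence the theorem. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

The assumption $r_{\rm opt}>r_{\rm blind}$ implies $\iota>0$.

\paragraph{Below the Threshold.}
Fix $\beta$ so small that $(1-\eta)D_\beta<\iota$. Since $\log T=o(\min\{H,b\})$, condition \eqref{eq:main} holds for large $T$. By Theorem \ref{thm:blank}, with probability tending to one, no $m$-bit agent has mean reward above $r_{\rm blind}+10/T$ at any step. The quantity $\frac1K\sum_\theta r^\star_\theta$ is an average of $K2^b$ independent bounded variables of mean $r_{\rm opt}$, so it converges to $r_{\rm opt}$. In the same way, the mean reward of the best blind action converges to $r_{\rm blind}$. The first limit now follows from \eqref{eq:regret}.

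\paragraph{Above the Threshold.}
Use Rule II with $n=\lceil(1+\eta/2)H/\iota\rceil$. The stored states and a counter take $nb+\lceil\log(n+1)\rceil\le m$ bits for large $T$. We average over the table and condition on the $T$ states being distinct, which fails with probability at most $T^22^{-b}$.

During collection, the pairs $(x_{\theta^\star}(s_t),y_t)$ are independent and identically distributed. Thus, with probability $1-o(1)$, collection ends within $2n/\overline W(y^\circ\mid a^\circ)=o(T)$ steps. The true labels at successive stored states are independent with law $\lambda_{a^\circ,y^\circ}\cdot\nu$. Under that law, $\log\lambda_{a^\circ,y^\circ}$ is bounded and has mean $\iota$. By the law of large numbers, the stored excerpt $J$ satisfies
\[
L_J(x_{\theta^\star})\ge2^{(1+\eta/4)H}
\]
with probability $1-o(1)$.

The other rows are independent of $J$. By \eqref{eq:moments} and Markov's inequality, $\sum_{\theta\ne\theta^\star}L_J(x_\theta)\le2^{(1+\eta/8)H}$ with probability $1-o(1)$. The LLM weights the rows in proportion to $L_J$, so on these events it puts weight $1-o(1)$ on $\theta^\star$. The greedy action then loses $o(1)$ at every state. Hence $(1-\gamma)\Reg(T)/T$ tends to zero in expectation over the table. It is nonnegative, so it also tends to zero in probability. \qed

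\subsection{Proof of Theorem \ref{thm:rate}}\label{pf:rate}

\paragraph{Lower Bound.}
A transition fits in $2b$ bits. Any agent can be emulated by one that stores the whole history, so we may replace $m$ by $m'=\min\{m,2bT\}$. Take the $\epsilon$-model with
\[
\epsilon^2=\min\{1,AHb/(6m')\}.
\]
By \eqref{eq:example}, $m'D_1\le bH/4$. Since $H,b\ge40\log T$, condition \eqref{eq:main} holds with $\beta=1$. By Theorem \ref{thm:blank} and \eqref{eq:regret}, there is a table on which every $m'$-bit agent satisfies
\[
(1-\gamma)\Reg(T)\ge\epsilon T/4-10.
\]
We have $\epsilon T\ge\min\{T,\sqrt{AHT/12}\}$, so the right-hand side is at least $\epsilon T/8$ for large $T$. This is the claimed order.

\paragraph{Upper Bound.}
If $m<2b$, the trivial bound $T/(1-\gamma)$ suffices. Otherwise use Rule I with $n=\min\{T,\lfloor m/(2b)\rfloor\}$. Lemma 3 of \citet{fr} states that its action distribution $p$ satisfies, for every vector $f\in[0,1]^A$ of true mean rewards,
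\[
\sum_ap(a)\Bigl(\max_{a'}f(a')-f(a)\Bigr)\le\frac{2A}\rho+\frac\rho4\sum_ap(a)\bigl(\hat r(a)-f(a)\bigr)^2.
\]
During the first $n$ steps, $\hat r$ is the posterior mean given the full history. By Pinsker's inequality and the chain rule for mutual information, the expected squared errors at the played actions sum to at most $H/2$. The expected reward lost during these steps is therefore at most $2An/\rho+\rho H/8=\sqrt{AHn}$.

After step $n$, the greedy policy maximizes the expected reward at a fresh state among all rules based on the stored transitions. These include each of the $n$ rules used earlier. Its expected loss per step is thus at most their average loss, which is at most $\sqrt{AH/n}$. By \eqref{eq:regret}, $(1-\gamma)\Reg(T)\le T\sqrt{AH/n}$. \qed

\subsection{Proof of Theorem \ref{thm:retrieval}}\label{pf:retrieval}

Condition on the index $\theta^\star$ and write $x^\star=x_{\theta^\star}$. Condition also on the states being distinct, at a cost of $T^22^{-b}$ in the expected reward. Consider a modified run in which the LLM uses the table with row $\theta^\star$ deleted.

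In the modified run, the scaffold learns about $x^\star$ only through the outcomes, and each outcome uses a fresh entry of $x^\star$. Its expected reward at each step is therefore at most $r_{\rm blind}$. Moreover, condition on the other rows and on everything that the scaffold has seen. The entries of $x^\star$ at the states of the next prompt then have density $L_J$ with respect to their prior, where $J$ is the set of real transitions observed so far at those states. Note that $|J|\le n$.

We couple the two runs. Put $\alpha=qT^3/K$, which is less than one. For a prompt with likelihood function $w$, let $h$ be the largest value of $w$ such that $\P_x(w(x)\ge h)\ge\alpha$. Then $\P_x(w(x)>h)<\alpha$. By the Chernoff bound and a union bound over prompts, every prompt has at least $\alpha K/4$ other rows with $w\ge h$, except with probability $2^{2T^2}e^{-qT^3/16}\le1/T$.

On this event, suppose that $w(x^\star)\le h$. Then row $\theta^\star$ has posterior weight at most $4/(\alpha K)$, and the two answers can be coupled to agree except with probability $4/(qT^3)$. If $w(x^\star)=0$, the two answers have the same law, including the case of an error symbol.

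On the other hand, H\"older's inequality and \eqref{eq:moments} show that at each call of the modified run,
\[
\P\bigl(w(x^\star)>h\bigr)\le\bigl(2^{nD_\beta}\alpha\bigr)^{\beta/(1+\beta)}
\le\bigl((qT)^{-2/\beta}\bigr)^{\beta/(1+\beta)}\le\frac1{qT}.
\]
Summing over the $q$ calls, the runs differ with probability at most $2/T+4/T^3$. Adding $T^22^{-b}$ gives at most $3/T$. \qed

\section{Missing Proofs in Appendix \ref{app:main}}

\subsection{Proof of Lemma \ref{lem:table}}\label{pf:table}

For a fixed set $E$ of possible rows, let $\#E$ be the number of indices $\theta$ with $x_\theta\in E$. Since $\E\,2^{\#E}\le4^{K\P_x(E)}$, Markov's inequality gives
\begin{equation}\label{eq:count}
\P\bigl(\#E>2K\,\P_x(E)+\ell\bigr)\le2^{-\ell}.
\end{equation}

\paragraph{Part (a).}
The variables $g_J(x_\theta)$ are independent and lie in $[0,R]$. Their mean is at most one and their variance is at most $R$. By Bernstein's inequality, their average exceeds $1+1/T$ with probability at most $\exp(-K/(3RT^2))=\exp(-T^{10}/3)$. A union bound over excerpts leaves a failure probability of at most $2^{-T^2}$.

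\paragraph{Part (b).}
By \eqref{eq:main} and $D_\beta\le\log T$,
\[
(N+1)D_\beta\le H-20\beta^{-1}\log T+2\log T\le\log R-6\beta^{-1}\log T.
\]
For $|J|\le N+1$, Markov's inequality and \eqref{eq:moments} now give
\[
\P_x(L_J>R)\le R^{-1}\bigl(2^{(N+1)D_\beta}/R\bigr)^\beta\le R^{-1}T^{-6}.
\]
Apply \eqref{eq:count} with $\ell=3T^2$ and take a union bound over $J$. Except with probability $2^{-T^2}$, every count is at most $2T^6+3T^2\le T^7$.

\paragraph{Part (c).}
We first show that spread transitions average out for a fresh row. We then transfer this fact to the table, simultaneously for all $\mu$.

\emph{A fresh row.}
Let $\mu$ be spread over $I$, and put $f=\E_{J\sim\mu}L_{J\setminus I}$. We claim that
\begin{equation}\label{eq:fresh}
\P_x(f>1+\delta/4)\le2/K.
\end{equation}
Let $k=4T^3$ and draw $J_1,\dots,J_k$ independently from $\mu$. Let $Z_i$ be the set of all transitions whose state occurs in $(J_1\cup\dots\cup J_{i-1})\setminus I$. Then $|Z_i|\le kT^2$. The set $Z_i$ is disjoint from $I$, because each earlier excerpt contains $I$ and has distinct states.

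In the product $\prod_iL_{J_i\setminus I}(x)$, keep the first factor at each state and bound every later factor by $\lambda_{\max}\le T$. The factors that are kept are independent and have mean one. Hence
\[
\E_x\prod_{i=1}^kL_{J_i\setminus I}\le\prod_{i=1}^kT^{|J_i\cap Z_i|}.
\]
Since $\mu$ is spread,
\[
\E\bigl[T^{|J_i\cap Z_i|}\,\big|\,J_1,\dots,J_{i-1}\bigr]
=\sum_{Z\subseteq Z_i}(T-1)^{|Z|}\mu(\{J:J\supseteq Z\})\le(1+T\tau)^{kT^2}.
\]
It follows that $\E_xf^k\le\exp(k^2T^3\tau)=e^{16/T}\le2$. Also, $(1+\delta/4)^k\ge2^{k\delta/4}=2^T\ge K$. Markov's inequality proves \eqref{eq:fresh}.

\emph{A finite family of tests.}
Consider the levels $h\in\{\delta,2\delta,4\delta,\dots\}$ with $h\le R$. There are at most $T$ of them. At level $h$, let $u=\lceil T^6R/h\rceil$. For any excerpts $I,J_1,\dots,J_u$, define
\[
M=\max\{h,(1+\delta)L_I\},\qquad
\widehat F=\frac1u\sum_{i=1}^ug_{J_i},\qquad
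E=\{x:\widehat F(x)\ge(1-\delta/8)M(x)\}.
\]
There are at most $2^{4T^2u}$ such sets at level $h$, and they are defined without reference to the table. By \eqref{eq:count}, except with probability $T2^{-T^2}$, all these sets at all levels satisfy
\begin{equation}\label{eq:tests}
\#E\le2K\,\P_x(E)+5T^2u.
\end{equation}
Fix a table for which this holds.

\emph{Transfer to the table.}
Let $\mu$ be any distribution spread over any $I$. It may depend on the table. Put $F=\E_{J\sim\mu}\,g_J$ and
\[
B_h=\bigl\{\theta:\ h\le F(x_\theta)<2h,\ \ F(x_\theta)>(1+\delta)L_I(x_\theta)\bigr\}.
\]
Draw $J_1,\dots,J_u$ independently from $\mu$ and form the set $E$. For each fixed $x$, the variable $\widehat F(x)$ is an average of $u$ independent variables in $[0,R]$, each with mean $F(x)$ and variance at most $RF(x)$.

If $\theta\in B_h$, then $F(x_\theta)\ge M(x_\theta)\ge h$. By Chebyshev's inequality, $x_\theta\notin E$ has probability at most $64R/(u\delta^2h)\le64/T^2\le1/2$. Thus the expectation of $\#E$ over the sample is at least $|B_h|/2$.

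Next, let $x$ be any row with $f(x)\le1+\delta/4$. Then
\[
F(x)\le L_I(x)f(x)\le\frac{1+\delta/4}{1+\delta}\,M(x)\le(1-\delta/2)M(x).
\]
For $x$ to lie in $E$, the average $\widehat F(x)$ must exceed its mean by at least $3\delta M(x)/8$. By Bernstein's inequality, this has probability at most
\[
\exp\Bigl(-\frac{u\delta^2M(x)}{16R}\Bigr)\le e^{-T^2/16}\le\frac1K.
\]
Together with \eqref{eq:fresh}, this shows that the expectation of $\P_x(E)$ over the sample is at most $3/K$.

Inequality \eqref{eq:tests} holds for every sample. Taking its expectation gives
\[
|B_h|\le2(6+5T^2u)\le12T^2u\le24T^8R/h.
\]
A row that contributes to the sum in part (c) either has $F(x_\theta)<\delta$ or lies in some $B_h$. Therefore
\[
\sum_\theta\bigl(F(x_\theta)-(1+\delta)L_I(x_\theta)\bigr)_+
\le\delta K+\sum_h2h|B_h|\le\delta K+48T^9R\le2\delta K,
\]
where the last step uses $R=K/T^{12}$ and $T\ge64$.

The total failure probability of the three parts is at most $(T+2)2^{-T^2}\le2^{-T}$. \qed

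\subsection{Proof of Lemma \ref{lem:partition}}\label{pf:partition}

Let $\mathcal F$ be the family of excerpts not yet assigned to a cell, and write $\mathcal F_I=\{J\in\mathcal F:J\supseteq I\}$. While $w(\mathcal F)>\delta2^{-m-1}$, choose a set $I$ of transitions that is maximal under inclusion subject to
\[
w(\mathcal F_I)\ge\tau^{|I|}w(\mathcal F).
\]
The empty set qualifies, so such a set exists. It is an excerpt because $w(\mathcal F_I)>0$. Make $\mathcal F_I$ a cell with core $I$ and remove it from $\mathcal F$. No remaining excerpt contains $I$, so no core is repeated. The procedure ends because there are finitely many excerpts, and what is left is the remainder.

Consider the moment at which $I$ is chosen. For every nonempty $Z$ disjoint from $I$, maximality gives
\[
w(\mathcal F_{I\cup Z})<\tau^{|I|+|Z|}w(\mathcal F)\le\tau^{|Z|}w(\mathcal F_I).
\]
Hence $w$ conditioned on the cell is spread over $I$. Finally,
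\[
\tau^{|I|}\,\delta\,2^{-m-1}\le w(\mathcal F_I)\le(T2^{-b})^{|I|}.
\]
Taking logarithms yields $|I|(b-11\log T)\le m+1+2\log T$. Since $b>20\log T$, this implies $|I|\le N$. \qed

\end{document}
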